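# The Query Complexity of Simulating Double Greedy on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized double greedy algorithm gives a $\frac12$-approximation for maximizing a non-negative DR-submodular function on $\{0,\dots,B\}^n$ with $O(nB)$ value queries. Soma and Yoshida sped it up by an approximate simulation whose cost is polylogarithmic in $B$. Their simulation nearly keeps the worst-case ratio, and in their experiments it also nearly keeps the value on each instance. We determine what the second property costs when double greedy scans the coordinates in a fixed order.

We construct functions on which double greedy is almost optimal, whereas any algorithm that beats $\frac12$ by a constant on all of them needs $\widetilde\Omega(nB^{1/5})$ queries. This holds whenever $n$ and $B$ exceed a fixed polynomial in $\log(nB)$. Conversely, $\widetilde O(nB^{1/5})$ expected queries suffice to sample the output of double greedy up to an inverse polynomial total variation error. Thus, in this range, keeping slightly more than half of its value is as expensive as reproducing its output distribution, up to logarithmic factors.

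## 1 Introduction

Let $E$ be a set of size $n$ and let $B$ be a positive integer. A function $f:\{0,\dots,B\}^E\to\mathbb R$ is *DR-submodular* if
$$f(x+\chi_e)-f(x)\ \ge\ f(y+\chi_e)-f(y)$$
whenever $x\le y$ and $y(e)<B$, where $\chi_e$ is the unit vector of $e$. We consider maximizing a non-negative function of this kind, given by a value oracle on the box.

The double greedy algorithm of Buchbinder et al. (2015) extends directly to this problem. It closes the gap between a lower and an upper solution one unit at a time, and attains the ratio $\frac12$ with $O(nB)$ queries. We write $\mathrm{DG}(f)$ for its expected value on $f$. Throughout, it scans $E$ in a fixed order that is known to all algorithms.

Soma and Yoshida (2017) removed the pseudopolynomial dependence on $B$ by running the same process on marginal gains rounded to within a factor $1+\epsilon'$. They obtain the ratio $\frac1{2+\epsilon'}$ with $O(\frac n{\epsilon'}\log\frac\Delta\delta\log B)$ queries, where $\Delta$ is the largest value of $f$ and $\delta$ is its smallest positive marginal gain. The worst-case ratio cannot be raised above $\frac12$ by a constant with polynomially many queries (Feige, Mirrokni, and Vondrák 2011).

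However, one would like more from a simulation than the worst-case ratio: it should do well wherever the simulated algorithm does well. In all the experiments of Soma and Yoshida, the fast algorithm is within one percent of the slow one. Can some fast algorithm guarantee a value close to $\mathrm{DG}(f)$ on every $f$?

### Our contributions

We show that the answer is no, and that the loss is the largest one allowed by the worst-case guarantee. Let $\Lambda=\ln(nB)$.

**Theorem 1.** *For every $\epsilon\in(0,\frac14)$ there is a constant $C$ with the following property. If $n\ge C\Lambda^2$ and $B\ge C\Lambda^5$, then for any fixed order of $E$ there is a family $\mathcal F$ of DR-submodular functions $f:\{0,\dots,B\}^E\to[0,1]$ such that:*

1. *$\mathrm{DG}(f)\ge1-\epsilon$ for every $f\in\mathcal F$.*
2. *Any randomized algorithm that makes at most $nB^{1/5}/(C\Lambda^3)$ queries in expectation on each member of $\mathcal F$ has expected value at most $\frac12+\epsilon$ on some member.*
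3. *The values of these functions are rational, with a common denominator of size $(nB)^{O(1)}$.*

Taking $n=\lceil\log^3B\rceil$ shows that every algorithm with $\mathrm{poly}(n,\log B)$ queries is worse than double greedy by a factor of almost two on some input. By the third item, $\log(\Delta/\delta)=O(\Lambda)$ on $\mathcal F$. Hence the Soma–Yoshida algorithm suffers this loss unless $\epsilon'=O(\Lambda^5B^{-1/5})$.

The bound is tight in both $n$ and $B$, up to logarithmic factors.

**Theorem 2.** *For every $\zeta\in(0,\frac12]$ there is a randomized algorithm that, on every DR-submodular $f$, makes $O(nB^{1/5}\log^6(nB/\zeta))$ queries in expectation and has an output distribution within total variation distance $\zeta$ of that of double greedy.*

For non-negative $f$ we have $\max f\le2\,\mathrm{DG}(f)$, so this algorithm has expected value at least $(1-2\zeta)\mathrm{DG}(f)$. Therefore, for each constant $\lambda\in(\frac12,1)$ and in the range of Theorem 1, the query complexity of guaranteeing $\lambda\cdot\mathrm{DG}(f)$ is $\widetilde\Theta(nB^{1/5})$. Both theorems count queries only, and we make no claim about other computation.

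### Where the exponent comes from

On one coordinate, double greedy is a race between two sums of exponential random variables whose rates are the marginal gains. When these gains $g(b)$ are of constant size, the race has noise of order $\sqrt B$. In effect, it measures $\sum_b1/g(b)$ to that accuracy.

A value oracle gives sums of $g$, not of $1/g$. On an interval where $g$ varies by $1/k$, the first sum determines the second up to $1/k^2$ per term. With $k$ such intervals, each has an uncertainty of $B/k^3$, and independent uncertainties add up to $B/k^{5/2}$. This equals $\sqrt B$ when $k=B^{1/5}$.

The main difficulty in the lower bound is that moving one coordinate by $\sqrt B$ hardly changes the objective. We construct a chain of coordinates along which double greedy doubles such a displacement at every step. At the end of the chain, the displacement has become one bit of a secret key. The key leads double greedy into a hidden region of high value, and it also switches on the next group of races. The groups must therefore be solved one after another, which gives the factor $n$.

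**Notations.** We write $[k]=\{1,\dots,k\}$, $(v)_+=\max\{v,0\}$, and $f(u\mid x)=f(x+u)-f(x)$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\Lambda$. Let $X_b$ be independent exponential variables of mean one. For at most $K$ coefficients $u_b\in[-1,1]$,
$$\Pr\Bigl[\Bigl|\sum_bu_b(X_b-1)\Bigr|\ge t\Bigr]\le2\exp\bigl(-\tfrac14\min\{t^2/K,\,t\}\bigr).\tag{1}$$
This is the Chernoff bound obtained from $\mathbf E\,e^{v(X_b-1)}\le e^{v^2}$ for $|v|\le\frac12$.

## 2 Related work

The closest work is that of Soma and Yoshida (2017). Ene and Nguyen (2016) obtain the ratio $\frac12$ with $O(n\log B)$ queries by a reduction to set functions. For continuous boxes, ratios arbitrarily close to $\frac12$ were obtained by Niazadeh, Roughgarden, and Wang (2018), by Bian, Buhmann, and Krause (2019), and by Chen, Feldman, and Karbasi (2019). All these guarantees are relative to the optimum. We know of no earlier bound for matching the lattice double greedy algorithm on every instance.

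For set functions, Li et al. (2022) showed that beating the ratio $\frac14$ takes $\Omega(n/\log n)$ queries. Feige, Mirrokni, and Vondrák (2011) showed that beating $\frac12$ takes exponentially many, and we use their hard function as a component. Instances that reveal one layer at a time are a standard tool for adaptivity lower bounds (Balkanski and Singer 2018; Li, Liu, and Vondrák 2020; Ene and Nguyen 2026).

Our algorithm borrows three ideas. The first is Rubin's embedding of an urn process into exponential clocks (see Davis 1990). The second is to sample the second-order error of a quadrature rule, as in Monte Carlo integration of convex functions, where the rate $k^{-5/2}$ also appears (Novak and Petras 1994). The third is rejection sampling with a density evaluated only as precisely as needed (Devroye 1986).

## 3 Algorithms

In this section we describe double greedy as a race, show how to sample the clocks of the race with few queries, and prove Theorem 2.

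### 3.1 Double greedy as a race

> **Algorithm 1** (double greedy). Start with $x=\mathbf 0$ and $y=(B,\dots,B)$. For each $e\in E$ in order, repeat the following until $x(e)=y(e)$, and finally return $x$.
>
> 1. Let $\alpha=f(\chi_e\mid x)$ and $\beta=f(-\chi_e\mid y)$.
> 2. If $\beta<0$, raise $x(e)$ by one. If $\alpha<0$, lower $y(e)$ by one.
> 3. If neither holds, raise $x(e)$ with probability $\alpha/(\alpha+\beta)$, where $0/0=1$, and otherwise lower $y(e)$.

DR-submodularity gives $\alpha+\beta\ge0$, so the two cases in Step 2 are disjoint.

Fix $e$ and the vectors $x,y$ at the moment $e$ is reached. For $0\le b<B$, let
$$g(b)=f(\chi_e\mid x+b\chi_e),\qquad h(b)=f(-\chi_e\mid y-b\chi_e).$$
Both functions are non-increasing, and two queries give the sum of either over any interval. Put $w_b=1/g(b)$ if $g(b)>0$ and $w_b=\infty$ otherwise, and define $w'_b$ from $h$ in the same way. With independent exponential variables $X_b,Y_b$ of mean one, let
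$$S_z=\sum_{b<z}w_bX_b,\qquad T_z=\sum_{b<z}w'_bY_b.$$

**Lemma 3.** *The final value $Z$ of $x(e)$ can be coupled with these variables so that, for every $z\in[B]$, we have $Z\ge z$ if and only if $S_z\le T_{B+1-z}$.*

*Proof.* Merge the sorted lists $S_1,\dots,S_B$ and $T_1,\dots,T_B$, breaking ties in favor of $S$. Suppose that $i$ entries of $S$ and $j$ entries of $T$ have been taken, where $i+j<B$.

If $h(j)\le0$, the next entry comes from $S$. If $h(j)>0\ge g(i)$, it comes from $T$. Otherwise, by memorylessness, it comes from $S$ with probability $g(i)/(g(i)+h(j))$. These are the transition rules of Algorithm 1. Thus $Z$ is the number of entries of $S$ among the first $B$ entries. This number is at least $z$ exactly when $S_z$ precedes $T_{B+1-z}$. ∎

### 3.2 Sampling a sum of clocks

**Lemma 4.** *Let $I$ be an interval of $K\ge4$ indices on which $1\le g\le2$, and let $p$ be the density of $S=\sum_{b\in I}w_bX_b$. Then $\|p\|_\infty\le1/\sqrt K$. Moreover, for $\eta\in(0,1]$ and $\zeta\in(0,1/K]$, we can use $O(K^{1/5}\eta^{-1}\log\frac1\zeta)$ queries to find a number $\tilde m$ and a density $\tilde p$ such that, with probability at least $1-\zeta$,*
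$$|\tilde m-\mathbf ES|\le\eta\sqrt K\qquad\text{and}\qquad\|\tilde p-p\|_\infty\le19\eta/\sqrt K.$$

*Proof.* Let $\theta=\eta K^{-1/5}$. By binary search, split $I$ into at most $\lceil1/\theta\rceil$ intervals on each of which $g$ varies by at most $\theta$. Let $\tilde w_b$ be the reciprocal of the average of $g$ over the interval containing $b$. Then $|w_b-\tilde w_b|\le\theta$. Define
$$\kappa_b=w_b\bigl(1-g(b)\tilde w_b\bigr)^2=w_b-2\tilde w_b+g(b)\tilde w_b^2\ \in[0,\theta^2].$$
Summing over each interval gives $\mathbf ES=\sum_b\tilde w_b+\sum_b\kappa_b$.

The first sum is known. We estimate the second from $\lceil\theta^{-1}\ln(2/\zeta)\rceil$ uniformly random indices, and call the resulting total $\tilde m$. By Hoeffding's inequality, with probability at least $1-\zeta$ its error is at most $K\theta^{5/2}\le\eta\sqrt K$. Assume this holds, and let $\tilde p$ be the density of $\tilde m+\sum_b\tilde w_b(X_b-1)$.

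The characteristic function of $X_b-1$ is $\psi(t)=e^{-\mathrm it}/(1-\mathrm it)$. It satisfies $|\psi(t)|=(1+t^2)^{-1/2}$ and $|\psi'(t)|\le|t|\,|\psi(t)|$. All $w_b$ and $\tilde w_b$ lie in $[\frac12,1]$. Replacing one factor at a time, we find that the characteristic functions of $p$ and $\tilde p$ differ by at most
$$\bigl(\eta\sqrt K|t|+K\theta t^2\bigr)(1+t^2/4)^{-K/2}.$$
Put $v=t\sqrt K$. Since $K\ge4$, the last factor is at most $(1+v^2/16)^{-2}$. Fourier inversion gives
$$\|\tilde p-p\|_\infty\le\frac{\eta}{2\pi\sqrt K}\int_{\mathbb R}\frac{|v|+v^2}{(1+v^2/16)^2}\,dv=\frac{(16+32\pi)\eta}{2\pi\sqrt K}\le\frac{19\eta}{\sqrt K}.$$
In the same way, $\int(1+v^2/16)^{-2}dv=2\pi$ gives $\|p\|_\infty\le1/\sqrt K$. ∎

A trial of rejection sampling needs precision $\eta$ only with probability $O(\eta)$, which cancels the factor $1/\eta$ in the cost. This yields the next lemma, proved in Appendix A.

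**Lemma 5.** *For any interval $I$ and any $\zeta\in(0,\frac12]$, we can sample $\sum_{b\in I}w_bX_b$ within total variation distance $\zeta$ using $O(B^{1/5}\log^5(B/\zeta))$ queries in expectation. The same holds for $w'$.*

### 3.3 Simulation with $\widetilde O(nB^{1/5})$ queries

Algorithm 2 handles one coordinate. It keeps counters $i,j$ for which $i\le Z\le B-j$ with high probability, and repeatedly advances one of them by a constant fraction of the gap. Let $R_0=C_1\ln(nB/\zeta)$ for a large absolute constant $C_1$.

> **Algorithm 2.** Start with $i=j=0$.
>
> 1. While $R:=B-i-j$ exceeds $R_0$:
>    - Let $u=8\lfloor R/24\rfloor$ and $\hat s=S_i+\frac u8\sum_{l=1}^8w_{i+lu/8}+\frac u4w_{i+u}$. Define $\hat t$ in the same way from $j$, $T_j$ and $w'$.
>    - If $\hat s\le\hat t$, sample the increment from $S_i$ to $S_{i+u}$ by Lemma 5 and add $u$ to $i$. Otherwise do the same for $T$ and $j$.
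> 2. Sample the next $R$ terms of both $S$ and $T$ one by one. Return the largest $z\in(i,B-j]$ with $S_z\le T_{B+1-z}$, or $i$ if there is none.

*Proof of Theorem 2.* We apply Algorithm 2 to each coordinate in turn. Since $u\ge R/4$, the loop runs $O(\log B)$ times. Suppose first that all increments are sampled exactly. Then the unused variables $X_b,Y_b$ are independent of the history.

We claim that, in each iteration,
$$S_{i+u}\le\hat s\le S_{i+2u}\qquad\text{and}\qquad T_{j+u}\le\hat t\le T_{j+2u}\tag{2}$$
hold except with probability $O(e^{-\Omega(u)})$. By symmetry it suffices to consider $S$. Let $w^*=w_{i+u}$. If $w^*=\infty$, then $\hat s=S_{i+2u}=\infty$. Otherwise let $\nu=\sum_{b=i}^{i+u-1}w_b$. As $w$ is non-decreasing,
$$\nu+\tfrac14uw^*\le\hat s-S_i\le\nu+\tfrac38uw^*.$$
The sum $S_{i+u}-S_i$ has mean $\nu$. The sum $S_{i+2u}-S_i$ is at least $\sum_{b=i}^{i+2u-1}\min\{w_b,w^*\}X_b$, which has mean $\nu+uw^*$. In both cases the coefficients are at most $w^*$, so (1) proves the claim.

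Assume (2), and note that $i+j+3u\le B$.

- If $\hat s\le\hat t$, then $S_{i+u}\le T_{j+2u}\le T_{B+1-(i+u)}$, so $Z\ge i+u$ by Lemma 3.
- If $\hat s>\hat t$, then $T_{j+u}<S_{i+2u}\le S_{B+1-(j+u)}$, so $Z\le B-(j+u)$.

Thus $i\le Z\le B-j$ is maintained, and Step 2 returns $Z$.

For large $C_1$, the probability that (2) ever fails, over all coordinates, is at most $\zeta/2$. Calling Lemma 5 with error $\zeta/(2nB)$ adds at most $\zeta/2$ to the total variation distance. There are $O(n\log B)$ such calls and $O(nR_0)$ other queries, which gives the stated bound. ∎

## 4 Lower bound

In this section we prove Theorem 1. We define a random function, show that double greedy nearly maximizes it, and then show that algorithms with few queries do not.

### 4.1 The hard functions

Let $C_0$ be a large absolute constant, and set
$$\epsilon_0=\frac1{\lceil10/\epsilon\rceil},\quad L=\frac{2^{23}}{\epsilon_0},\quad\gamma=\frac1{16L},\quad m=\Bigl\lceil\frac{24\Lambda}{\gamma^2}\Bigr\rceil,\quad N=Lm,$$
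$$k=\lfloor B^{1/5}\rfloor,\quad\ell=\Bigl\lfloor\frac B{200k}\Bigr\rfloor,\quad d=\frac1{2k},\quad\mu=\sqrt{\frac{C_0\Lambda}k},\quad q=\Bigl\lfloor\frac{\gamma^2}{4\mu^2}\Bigr\rfloor.$$
We take $C$ large in terms of $\epsilon$ and $C_0$. In particular, $k\ge4$, $\mu<1$ and $q\ge1$.

**Profiles.** For $j\in[k]$, *cell* $j$ is the interval $\{2(j-1)\ell,\dots,2j\ell-1\}$. Let $\bar g$ equal $\bar g_j=2-(2j-1)d$ on cell $j$, and let it equal $1$ beyond the last cell.

For $\xi\in\{\pm1\}^k$, we obtain $g_\xi$ from $\bar g$ as follows. In each cell with $\xi_j=1$, add $d$ on the first half and subtract $d$ on the second half. Both $\bar g$ and $g_\xi$ are non-increasing, with values in $[1,2]$. Put
$$G(z)=\sum_{b<z}\bar g(b),\qquad J_\xi(z)=\sum_{b<z}\bigl(g_\xi(b)-\bar g(b)\bigr).$$
Then $0\le J_\xi\le d\ell\le B/8$. Each value $J_\xi(z)$ depends on at most one entry of $\xi$, namely that of the cell containing $z$.

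In contrast, the sum of reciprocals depends on all entries. For $z\ge2k\ell$,
$$\sum_{b<z}\frac1{g_\xi(b)}=z-\rho+W(\xi),\qquad W(\xi)=\frac12\sum_jv_j\xi_j,\qquad v_j=\frac{2\ell d^2}{\bar g_j(\bar g_j^2-d^2)},\tag{3}$$
where $\rho$ does not depend on $z$ or $\xi$. We have $\ell d^2/4\le v_j\le2\ell d^2$, and averaging (3) over all $\xi$ shows $0\le\rho\le k\ell\le B/200$. Define
$$c=\Bigl\lceil\frac{B+1+31\rho}{32}\Bigr\rceil\in\Bigl[\frac B{32},\frac B{27}\Bigr],\qquad\tau=\frac\mu2\sum_jv_j=\Theta\Bigl(\frac{\mu B}{k^2}\Bigr)=\Theta\bigl(\sqrt{C_0B\Lambda}\bigr).$$
The last equality is where we use $k^5=\Theta(B)$. Let $s$ be the largest even integer with $2^s\tau\le c/4$. For large $C$ we have $s\ge16$ and $2^s\le B$.

**Coordinates.** We use the same symbol for a coordinate and its value. The coordinates form $H$ consecutive *stages*. Stage $t$ consists of the following, in this order:

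- for each $i\in[m]$, a *chain* $r_{t,i,0},r_{t,i,1},\dots,r_{t,i,s}$;
- for each $u\in[N+m-1]$, a *pair* $a_{t,u},a'_{t,u}$.

A stage has $O_\epsilon(\Lambda^2)$ coordinates. We take as many stages as fit, so $H=\Omega_\epsilon(n/\Lambda^2)$ and $H\ge1$. The function ignores any leftover coordinates.

**Secrets.** Each pair receives an independent uniform sign $\sigma_{t,u}$. Each chain receives a vector $\xi_{t,i}\in\{\pm1\}^k$. Given the signs, all entries of these vectors are independent, and those of $\xi_{t,i}$ have mean $\mu\sigma_{t,i}$.

The *favored* coordinate of a pair is $a_{t,u}$ if $\sigma_{t,u}=1$, and $a'_{t,u}$ otherwise. A pair is *correct* if its favored coordinate is $B$ and the other is $0$. The first $m$ pairs of a stage form its *key*.

**The function.** There are three kinds of terms. The *chain term* amplifies the displacement $r_0-c$ and writes its sign into the $i$th pair. Omitting the subscripts $t,i$, it is
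$$A_{t,i}=G(r_0)+\sum_{j=1}^s2^{j+3}\Bigl(\frac{r_j}2-(2r_{j-1}+r_j-3c)_+\Bigr)+\frac{2^s}B\,a\,(c-r_s)+\frac{2^{s-12}}B\,a'\Bigl(\frac B2-a\Bigr).$$

For $j\in[N]$, *window* $j$ consists of the pairs $j,\dots,j+m-1$. Define the following two quantities in $[-1,1]$:
$$M_{t,j}=\frac1{mB}\sum_{u=j}^{j+m-1}(a_{t,u}+a'_{t,u})-1,\qquad D_{t,j}=\frac1{mB}\sum_{u=j}^{j+m-1}\sigma_{t,u}(a_{t,u}-a'_{t,u}).$$
The *reward term* places the function of Feige, Mirrokni, and Vondrák (2011) on each window, with linearly decreasing weights that sum to one:
$$V_t=\sum_{j=1}^N\omega_j\,\frac{1-M_{t,j}^2+(|D_{t,j}|-\gamma)_+^2}2,\qquad\omega_j=\frac{2(N+1-j)}{N(N+1)}.$$
We have $0\le V_t\le1$. If all pairs of stage $t$ are correct, then $V_t\ge1-\gamma$. If $|D_{t,j}|\le\gamma$ for all $j$, then $V_t\le\frac12$.

The *link term* lets the key of stage $t-1$ switch on the profiles of stage $t$. Let $\phi(D)=(2D-1)_+^2$, and set $D_{0,1}=1$ and $M_{0,1}=0$. Then
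$$\Gamma_t=\phi(D_{t-1,1})\sum_{i=1}^mJ_{\xi_{t,i}}(r_{t,i,0})-M_{t-1,1}\Bigl(\frac{mB}2M_{t-1,1}+\sum_{i=1}^mr_{t,i,0}\Bigr).$$

Finally, with $U=2^{s-16}NB$, let
$$f=\frac1{(1+\epsilon_0)HU}\sum_{t=1}^H\Bigl(UV_t+\sum_{i=1}^mA_{t,i}+\Gamma_t+\frac{\epsilon_0U}2\Bigr).$$
Appendix B verifies that $f$ is DR-submodular. Since $|A_{t,i}|\le52\cdot2^sB$ and $|\Gamma_t|\le2mB$, we have $|\sum_iA_{t,i}+\Gamma_t|\le2^{s+6}mB=\epsilon_0U/2$. Writing $\bar V=\frac1H\sum_tV_t$, we get
$$0\le\frac{\bar V}{1+\epsilon_0}\le f\le\frac{\bar V+\epsilon_0}{1+\epsilon_0}\le1.\tag{4}$$

### 4.2 Double greedy recovers the secrets

**Lemma 6.** *With probability at least $1-\epsilon_0^2$ over the secrets and its own choices, Algorithm 1 makes every pair correct.*

*Proof.* Algorithm 1 is invariant under scaling, so we drop the normalizing factor of $f$. By Hoeffding's inequality, each chain satisfies
$$|W(\xi_{t,i})-\sigma_{t,i}\tau|\le\tau/8\tag{5}$$
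except with probability $2e^{-\Omega(\mu^2k)}=2e^{-\Omega(C_0\Lambda)}$. Fix secrets for which (5) holds for all chains.

Consider stage $t$, and assume that all earlier pairs are correct. Then $D_{t-1,1}=1$ and $M_{t-1,1}=0$ in both $x$ and $y$, so $\Gamma_t=\sum_iJ_{\xi_{t,i}}(r_{t,i,0})$. We go through the four types of coordinates, omitting subscripts. Recall that unprocessed coordinates are $0$ in $x$ and $B\ge3c$ in $y$.

*The start of a chain.* For $r_0$, the rates of Section 3.1 satisfy $g(b)=g_\xi(b)$ when $b+1\le3c/2$, and $h(b)=32-g_\xi(B-1-b)$ for all $b$. Let $z$ be an integer with $|z-c|\le2\tau$. Then $2k\ell<z\le3c/2$, so all rates occurring in $T_{B+1-z}$ equal $31$. By (3),
$$\mathbf E[S_z-T_{B+1-z}]=z-\rho+W-\frac{B+1-z}{31}=\frac{32}{31}(z-c)+W+O(1).$$
By (5), this mean is at most $-\tau/20$ at $z_-=\lfloor c-\sigma\tau-\tau/4\rfloor$, and at least $\tau/20$ at $z_+=\lceil c-\sigma\tau+\tau/4\rceil$. By (1) and Lemma 3, we have $z_-\le r_0<z_+$ except with probability $4e^{-\Omega(\tau^2/B)}=4e^{-\Omega(C_0\Lambda)}$. In that case,
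$$\tau/2\le\sigma(c-r_0)\le2\tau.\tag{6}$$

*The rest of a chain.* We show by induction that, with high probability, $r_j$ is set to $z_j=c+(-2)^j(r_0-c)$. By (6), $c/2\le z_j\le3c/2\le B/18$ for all $j\le s$. Suppose $r_{j-1}=z_{j-1}$, so that $2r_{j-1}+r_j-3c=r_j-z_j$, and let $w=2^{j+3}$.

While $x(r_j)<z_j$, we have $\alpha=w/2$, because the term involving the next coordinate vanishes at $x$ for $r_j\le3c/2$. At $y$, that term contributes $4w$ to $\beta$ if $j<s$, and $w/8$ if $j=s$. Hence $\beta\le9w/2$, and each step raises $x(r_j)$ with probability at least $\frac1{10}$.

There are $B$ steps in total and $z_j\le B/18$. Thus $x(r_j)$ reaches $z_j$ except with probability $e^{-\Omega(B)}$. From then on $\alpha\le-w/2$, so $y(r_j)$ descends to $z_j$. As $s$ is even and $2^{s+2}\tau>c/4$, we end with
$$\sigma(c-r_s)\ge2^s\tau/2\ge c/32\ge2^{-10}B.\tag{7}$$

*The key.* Consider any marginal gain of $a_{t,i}$ or $a'_{t,i}$ with $i\le m$. The term $UV_t$ contributes at most $U\cdot m\cdot\frac2N\cdot\frac2{mB}=2^{s-14}$ in absolute value. The term $\Gamma_{t+1}$, if present, contributes at most $3$. Together these are less than $2^{s-13}$.

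By (7), the contribution of $A_{t,i}$ to the gain of $a_{t,i}$ has sign $\sigma$ and absolute value at least $2^{s-10}-2^{s-12}$. So $a_{t,i}$ is set to $B$ if $\sigma=1$, and to $0$ otherwise. The contribution of $A_{t,i}$ to the gain of $a'_{t,i}$ is then $-\sigma2^{s-13}$, so the pair becomes correct.

*The remaining pairs.* Let $u>m$, and suppose all pairs before $u$ are correct. Pair $u$ occurs only in $V_t$. For $i\in\{0,\dots,m-1\}$, window $u-i$ has weight proportional to $(\kappa+i)_+$, where $\kappa=N+1-u$. This window contains $i$ earlier pairs.

A correct pair contributes $1/m$ to each of $D-M$ and $D+M$, and any pair contributes at least $-1/m$. Hence $D\pm M\ge2i/m-1$ in window $u-i$. The derivative of $\frac12(|D|-\gamma)_+^2$ is within $\gamma$ of $D$. So the function of this window has derivative at least $(2i/m-1-\gamma)/(mB)$ in the favored coordinate of pair $u$. In the other coordinate, its derivative is at most the negative of this number.

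It remains to show that the mean of $2i/m-1$ under the weights $(\kappa+i)_+$ exceeds $\gamma$. For $\kappa\ge0$, the mean of $i$ is
$$\frac{m-1}2+\frac{(m^2-1)/12}{\kappa+(m-1)/2}\ \ge\ \frac{m-1}2+\frac{m^2-1}{12N}.$$
For $2-m\le\kappa<0$, the mean is at least its value at $\kappa=0$, because $(\kappa+i)_+/i$ is non-decreasing in $i$. Since $m\ge16L$, the mean of $2i/m-1$ is at least $\frac1{7L}-\frac1m>\gamma$. Thus all gains of the favored coordinate are positive and all gains of the other are negative. Pair $u$ becomes correct.

The total failure probability is $O(n)\cdot(e^{-\Omega(C_0\Lambda)}+e^{-\Omega(B)})$. For large $C_0$ and $C$, this is at most $1/(nB)\le\epsilon_0^2$. ∎

### 4.3 Algorithms with few queries do not

**Lemma 7.** *If a deterministic algorithm always makes at most $\epsilon_0Hq$ queries, then its expected value over the secrets is at most $\frac12+3\epsilon_0$.*

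*Proof.* Regard the output as one more query, and divide the queries into consecutive *phases* of $q$ queries each. The output lies in a phase $t^*\le\lfloor\epsilon_0H\rfloor+1\le H$.

Let $f_t$ be obtained from the formula for $f$ by replacing $D_{t',j}$ with $0$ for all $t'\ge t$ and all $j$. In the *reference run*, queries of phase $t$ are answered by $f_t$. (If the answers fit no valid input, the algorithm continues in any fixed way within its budget.) Call phase $t$ *bad* if one of its queries has $|D_{t',j}|>\gamma$ for some $t'\ge t$ and some $j$.

If no phase is bad, every reference answer agrees with $f$, so the reference run is the real run. The output then has $V_t\le\frac12$ for all $t\ge t^*$. By (4), its value is at most $\frac12+2\epsilon_0$.

We now bound the probability that phase $t$ of the reference run is bad. Fix the secrets of the stages before $t$. They determine all earlier phases. Since $\phi(0)=0$, a value of $f_t$ depends on the remaining secrets only through at most one entry of each of $\xi_{t,1},\dots,\xi_{t,m}$. The query determines which entries these are. Thus phase $t$ is a decision tree that reads at most $mq$ distinct entries.

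Let $P$ be the joint law of the signs of the stages $t,\dots,H$ and the leaf reached. Let $P_0$ be the corresponding law when the entries are uniform and independent of the signs. Under $P_0$, the queries are independent of these signs. Hoeffding's inequality and a union bound give
$$P_0[\text{bad}]\le2qHN\,e^{-\gamma^2m/2}\le nB\,e^{-\gamma^2m/2}.$$

The likelihood ratio $dP/dP_0$ is the product of $1+\mu\sigma_{t,i}(\xi_{t,i})_j$ over the entries read. Under $P_0$, the square of each new factor has conditional mean $1+\mu^2$. Hence the second moment of the ratio is at most $(1+\mu^2)^{mq}\le e^{\gamma^2m/4}$. By the Cauchy–Schwarz inequality,
$$P[\text{bad}]\le\sqrt{nB}\,e^{-\gamma^2m/8}\le(nB)^{-5/2}.$$
There are at most $n$ phases, so some phase is bad with probability at most $1/(nB)\le\epsilon_0$. As $f\le1$, the lemma follows. ∎

*Proof of Theorem 1.* Let $\mathcal F$ consist of those functions of Section 4.1 on which Algorithm 1 makes all pairs correct with probability at least $1-\epsilon_0$. By Lemma 6 and Markov's inequality, the random function lies in $\mathcal F$ with probability at least $1-\epsilon_0$. By (4), each $f\in\mathcal F$ satisfies
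$$\mathrm{DG}(f)\ge\frac{(1-\epsilon_0)(1-\gamma)}{1+\epsilon_0}\ge1-\epsilon,$$
which is the first item.

For large $C$, we have $nB^{1/5}/(C\Lambda^3)\le\epsilon_0^2Hq$. Take an algorithm as in the second item, and stop it with an arbitrary output if it tries to exceed $\epsilon_0Hq$ queries. By Markov's inequality, this changes its expected value on each $f\in\mathcal F$ by at most $\epsilon_0$.

Lemma 7 applies to the stopped algorithm for each fixing of its randomness. So on some $f\in\mathcal F$, the stopped algorithm has expected value at most $(\frac12+3\epsilon_0)/(1-\epsilon_0)\le\frac12+4\epsilon_0$. On this $f$, the original algorithm has expected value at most $\frac12+5\epsilon_0\le\frac12+\epsilon$.

For the third item, the formula for $f$ involves division only by a bounded number of fixed integers, each of size $(nB)^{O(1)}$. ∎

## 5 Conclusions

The dependence on $B$ can be made logarithmic if one wants only the worst-case ratio of double greedy. If one wants any fixed fraction in $(\frac12,1)$ of its value on every instance, the cost is $\widetilde\Theta(nB^{1/5})$ queries in the range of Theorem 1.

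Our hard functions are built for a given order of the coordinates. Theorem 2 applies to every order, and hence also to a uniformly random one. Whether the lower bound holds for double greedy with a random order remains open.

## A Proof of Lemma 5

Let $\zeta_0=c_0(\zeta/B)^2$ for a small absolute constant $c_0$, and let $\lambda=1+4\ln(2/\zeta_0)=O(\log(B/\zeta))$.

**Reduction to comparable rates.** Let $g_*$ be the value of $g$ at the last index of $I$. If $g_*\le0$, the sum is $\infty$. Otherwise, discard the indices with $g(b)>g_*B/\zeta_0$. Their total contribution has mean at most $\zeta_0/g_*$.

The remaining sum contains an independent exponential variable of rate $g_*$. Shifting such a variable by $v\ge0$ changes its law by $1-e^{-g_*v}\le g_*v$ in total variation. Hence discarding costs at most $\zeta_0$.

By binary search, split the remaining indices into $O(\lambda)$ intervals on each of which $g$ varies by a factor of at most two. We sample their sums independently. An interval with fewer than four indices is read in full. After scaling, every other interval satisfies the hypothesis of Lemma 4.

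**One interval.** Let $K$, $S$ and $p$ be as in Lemma 4, which we always call with failure probability $\zeta_0$. A call with $\eta=1$ gives $\tilde m$. Let $Q=[\tilde m-\lambda\sqrt K,\tilde m+\lambda\sqrt K]$. If the call succeeds, (1) gives $\Pr[S\notin Q]\le\zeta_0$.

A *trial* draws $(v,u)$ uniformly from $Q\times[0,1]$ and accepts $v$ if $u\le\sqrt K\,p(v)$. Since $\sqrt K\,p\le1$, an accepted value has the law of $S$ conditioned on $S\in Q$. A trial accepts with probability at least $(1-\zeta_0)/(2\lambda)$. So one of $O(\lambda^2)$ trials accepts, except with probability $\zeta_0$. We return the first accepted value, or $0$ if there is none.

To decide a trial, call Lemma 4 with $\eta=2^{-j}$ for $j=1,2,\dots,\lfloor\log_2K\rfloor$. Stop as soon as $|u-\sqrt K\,\tilde p(v)|>19\cdot2^{-j}$, and decide using $\tilde p$. If this never happens, read all $K$ rates and decide exactly. The decision is right unless some call fails.

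We continue past level $j$ only if that call failed or $|u-\sqrt K\,p(v)|\le38\cdot2^{-j}$. This has probability at most $76\cdot2^{-j}+\zeta_0=O(2^{-j})$. Hence each level costs $O(K^{1/5}\lambda)$ queries in expectation, and the full read costs $O(1)$ in expectation. A trial therefore costs $O(K^{1/5}\lambda^2)$.

**Totals.** With $O(\lambda)$ intervals and $O(\lambda^2)$ trials for each, the expected number of queries is $O(B^{1/5}\lambda^5)$. Lemma 4 is called $O(\lambda^4)$ times, so the total variation error is $O(\zeta_0\lambda^4)$. This is at most $\zeta$ when $c_0$ is small. ∎

## B DR-submodularity of the hard functions

Write $\partial_eF(x)=F(x+\chi_e)-F(x)$. It suffices to show that $\partial_e\partial_{e'}f\le0$ for all $e,e'$, including $e=e'$. We use one elementary fact: if $\varphi'$ is $\kappa$-Lipschitz, then every second difference of $\varphi$ with steps $\pm v$ has absolute value at most $\kappa v^2$.

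**Reward terms.** Let $e,e'$ lie in a common window. The second difference of $-M^2/2$ is $-1/(mB)^2$. That of $\frac12(|D|-\gamma)_+^2$ is at most $1/(mB)^2$. Hence $V_t$ is DR-submodular.

**Chain terms.** The function $A_{t,i}-G(r_{t,i,0})$ is a sum of linear functions, negative multiples of products of two coordinates, and concave functions of the forms $2r_{j-1}+r_j$. Each of these is DR-submodular.

**Link terms.** It remains to consider $\Gamma_t+\sum_iG(r_{t,i,0})$. It depends only on the key of stage $t-1$ and the chain starts of stage $t$. On $[-1,1]$ we have $0\le\phi\le1$ and $|\phi'|\le4$, and $\phi'$ is $8$-Lipschitz.

- If $e,e'$ are key coordinates, the second difference is at most $\frac8{(mB)^2}\cdot\frac{mB}8-\frac1{mB}=0$.
- If $e$ is a key coordinate and $e'$ is a chain start, it is at most $\frac{4d}{mB}-\frac1{mB}\le0$.
- If $e,e'$ are distinct chain starts, it is zero.
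- If $e=e'$ is a chain start, the dependence on it is, up to an affine function, $G+\phi J_\xi=(1-\phi)G+\phi\,(G+J_\xi)$. This is concave, because $\bar g$ and $g_\xi$ are non-increasing.

Therefore $f$ is DR-submodular. ∎
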